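\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\hC}{\widehat{\mathcal C}}
\newcommand{\cP}{\mathcal P}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\pl}{\operatorname{polylog}}

\begin{document}
\title{Adaptive confidence sets for sign constrained\\ generalized linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
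Oracle inequalities in sparse regression involve the unknown sparsity, and it is known that
they cannot in general be turned into error bars. We show that sign constraints remove this
obstruction, and we determine when they do. For a general convex loss we give a confidence set
that is valid in finite samples for every design and every non-negative coefficient vector.
Under the positive eigenvalue condition and a sparse eigenvalue condition, its $\ell_q$-diameter
adapts to the sparsity at the minimax rate for all $q\in[1,2]$. Conversely, a construction from
discrepancy theory shows that the positive eigenvalue condition is necessary on every design,
up to logarithmic factors. In the linear model we find the optimal $\ell_1$-diameter design by
design, up to constants. For equicorrelated covariates with correlation $\rho$ we find the optimal
diameters for all $q\in[1,2]$. Not knowing the sparsity costs as much as $(\rho\log p)^{-1/2}$
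additional variables in linear and logistic regression, but as much as $\rho^{-1}$ in quantile
regression.
\end{abstract}

\section{Introduction}

A regression vector with $s$ non-zero entries among $p$ can be estimated from $n$ observations
with $\ell_q$-error of order $s^{1/q}\sqrt{\log p/n}$, and the estimator need not know $s$. A user
who wants to know how accurate the estimate is faces a harder problem. Nickl and van de Geer
\cite{NvdG} proved that, for isotropic Gaussian designs with $p\geq n$, a confidence set that is
valid without a sparsity assumption has Euclidean diameter at least of order $n^{-1/4}$, even at
very sparse vectors. Cai and Guo obtained similar impossibility theorems for $\ell_q$-losses
\cite{CG18} and for single coefficients \cite{CG17}. The reason is that many small coefficients can
carry a large norm without being detected.

Sign constraints are known to remove a different difficulty of sparse regression, the choice of a
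tuning parameter. Meinshausen \cite{Mei} and Slawski and Hein \cite{SH} showed that non-negative
least squares attains the rate of the Lasso when the design satisfies, besides a usual
compatibility condition, the \emph{positive eigenvalue condition}: every convex combination of the
covariates has norm at least $\tau>0$. Koike and Tanoue \cite{KT} extended this to convex losses,
including logistic and quantile regression. Their bounds still contain the unknown $s$. Moreover,
$\tau$ enters only as a sufficient condition for one estimator, whose rate the Lasso attains with
no condition on $\tau$.

The purpose of this paper is to show that $\tau$ governs something no method can do without it,
namely certifying accuracy from the data. We require coverage at \emph{every} non-negative vector
and ask how small a confidence set can be at sparse ones. Write $\lambda\asymp\sqrt{\log p/n}$.
The upper bounds below assume a sparse eigenvalue condition; coverage never does.
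\begin{enumerate}
\item If $\tau$ is bounded away from zero, one confidence set has $\ell_q$-diameter of order
$s^{1/q}\lambda$, simultaneously in $s$ and $q\in[1,2]$, for a general convex loss
(Theorems \ref{thm:upper} and \ref{thm:lip}).
\item In the linear model, on every design, the $q$-th power of the diameter of any confidence set
is at least of order $n^{-q/2}\tau^{-(4-q)/3}$, and this exponent is sharp (Theorem \ref{thm:lower}).
Up to logarithms, adaptive confidence sets therefore exist \emph{if and only if} the positive
eigenvalue condition holds. The same is true in logistic and quantile regression
(Corollary \ref{cor:iff} and Theorem \ref{thm:glmlower}).
\item In the linear model, the optimal $\ell_1$-diameter for a given design is, up to constants,
the value of an explicit convex program (Theorems \ref{thm:lower} and \ref{thm:exact}).
\item For equicorrelated binary covariates with correlation $\rho\geq C\lambda^2$, the $q$-th power
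of the optimal diameter is of exact order
\[
\lambda^q\Big(s+\frac1{\sqrt{\rho\log p}}\Big)\quad\text{(linear, logistic)},\qquad
\lambda^q\Big(s+\frac1\rho\Big)\quad\text{(quantile)}.
\]
It is infinite for $\rho\leq\log p/(4n)$ (Theorem \ref{thm:equi}). Thus a correlation tending to
zero can suffice for adaptation, and the amount needed depends on the model.
\end{enumerate}

The closest earlier work is by Carpentier, Eisert, Gross and Nickl \cite{CEGN}. They constructed
rank-adaptive nuclear norm confidence sets for positive semidefinite matrices of trace one. There
the total mass is known, and coverage is proved under a restricted isometry property and a bound on
the rank. Here the mass is unknown, coverage needs neither kind of assumption, and the central
question is how much the design reveals about the mass. That shape constraints can make adaptive
inference possible is also known for monotone and convex regression \cite{CLX,Bel}. Confidence
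intervals under sign constraints are studied in \cite{KM} in fixed dimension, in \cite{YN} by
debiasing with asymptotic coverage, and in \cite{Bat} by test inversion. Testing over convex cones
is studied in \cite{WWG}. These works do not give the sparse rates or the necessary conditions
above. Borrowed techniques are credited where they are used.

Section \ref{sec:setting} describes the problem and Section \ref{sec:main} contains the general
upper and lower bounds. Section \ref{sec:lip} treats logistic and quantile regression.
Section \ref{sec:equi} derives the exact rates for the equicorrelated design.

\subsection{Notation}

For $\delta\in\R^p$, $\|\delta\|_q$ is the $\ell_q$-norm, $\delta_+$ and $\delta_-$ are the
coordinatewise positive and negative parts, and $\delta_S$ equals $\delta$ on $S$ and zero elsewhere.
We write $\beta\succeq0$ if $\beta_-=0$. The $\ell_q$-diameter of a set is $\diam_q$, and $\TV$ is the
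total variation distance. Throughout, $p\geq2$ and $q\in[1,2]$. We often use H\"older's inequality
in the form
\begin{equation}\label{holder}
\|\delta\|_q^q\leq\|\delta\|_1^{2-q}\|\delta\|_2^{2(q-1)}.
\end{equation}
Unless stated otherwise, the positive constants $c,C$, and those implicit in $\lesssim$ and
$\asymp$, depend only on the quantities $\alpha,\phi,c_0,K_0,\gamma,g_0$ introduced below.

\section{Setting}\label{sec:setting}

We use the fixed design framework of \cite{KT}. The covariates $X_1,\dots,X_n$ are deterministic,
and a function $f$ is identified with the vector $(f(X_i))_{i\leq n}$. Put
\[
\langle f,g\rangle=\frac1n\sum_{i=1}^nf(X_i)g(X_i),\qquad
\|f\|_{(\nu)}=\Big(\frac1n\sum_{i=1}^n|f(X_i)|^\nu\Big)^{1/\nu},\qquad\|f\|=\|f\|_{(2)}.
\]
A \emph{design} is a family $\psi_1,\dots,\psi_p$ with $\|\psi_j\|\leq1$, and
$f_\beta=\sum_j\beta_j\psi_j$. Given responses $Y=(Y_1,\dots,Y_n)$, the empirical loss is
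\[
L(f)=\frac1n\sum_{i=1}^n\ell(f(X_i),Y_i).
\]
A model assigns to each $\beta\succeq0$ a set $\cP(\beta)$ of laws of $Y$. Some of these laws are
called \emph{regular}. Coverage is required under all laws, and size is measured under the regular
ones. In the \emph{linear model}, $\ell(a,y)=(y-a)^2/2$ and $\cP(\beta)$ consists of the single
regular law $P_\beta=N(f_\beta,I_n)$.

Fix $\alpha\in(0,1/8]$. A confidence set $\mathcal C=\mathcal C(Y)\subset\R^p$ is \emph{honest} if
\[
P(\beta\in\mathcal C)\geq1-\alpha\qquad\text{for all }\beta\succeq0\text{ and }P\in\cP(\beta).
\]
Events defined through $\mathcal C$ are assumed measurable. Set
\[
\lambda=\sqrt{\frac{2\log(4p/\alpha)}n},\qquad
s(\beta)=\sum_{j=1}^p\min\{\beta_j/\lambda,1\},\qquad
\Theta(s)=\{\beta\succeq0:s(\beta)\leq s\}.
\]
The class $\Theta(s)$ contains all non-negative vectors with at most $s$ non-zero entries, as well
as approximately sparse ones. The \emph{optimal diameter} $D_q(s)$ is the infimum of all $r$ for
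which some honest set satisfies $P(\diam_q\mathcal C\leq r)\geq1/2$ for every $\beta^*\in\Theta(s)$
and every regular $P\in\cP(\beta^*)$.

When $P\in\cP(\beta^*)$ is the true law, we write $f^*=f_{\beta^*}$ and
\[
\mathcal E(f)=E[L(f)-L(f^*)],\qquad
\mathbf Z_M=\sup_{\|\beta-\beta^*\|_1\leq M}|L(f_\beta)-L(f^*)-\mathcal E(f_\beta)|.
\]

\section{Main results}\label{sec:main}

\subsection{Assumptions}

The first assumption is the only one needed for coverage.

\begin{assumption}[Convexity and score]\label{as:score}
The map $a\mapsto\ell(a,y)$ is convex. Under every $P\in\cP(\beta^*)$ there are independent
subgradients $\varepsilon_i\in\partial_a\ell(f^*(X_i),Y_i)$ with $Ee^{t\varepsilon_i}\leq e^{t^2/2}$
for all $t\in\R$.
\end{assumption}

The other conditions refer to an index $\nu\in\{1,2\}$. The usual choice is $\nu=2$, and it is meant
unless we say otherwise. The choice $\nu=1$ gives a wider range of validity for Lipschitz losses.

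\begin{assumption}[Margin at radius $M$]\label{as:margin}
For some $c_0\in(0,1]$ and all $\beta$ with $\|\beta-\beta^*\|_1\leq M$,
\[
\mathcal E(f_\beta)\geq c_0\min\{\|f_\beta-f^*\|_{(\nu)}^2,1\}.
\]
\end{assumption}

\begin{definition}[Sparse eigenvalue condition]
Let $1\leq m\leq p$ be an integer and $\phi\in(0,1]$. The \emph{$(m,\phi)$-sparse eigenvalue
condition} holds if $\|f_\delta\|_{(\nu)}\geq\phi\|\delta\|_2$ whenever $\delta$ has at most $m$
non-zero entries.
\end{definition}

\begin{definition}[Positive eigenvalue condition]
Let $\tau>0$ and $\kappa\geq1$. The \emph{$(\tau,\kappa)$-positive eigenvalue condition} holds if
\begin{equation}\label{pos}
\|\delta\|_1\leq\|f_\delta\|_{(\nu)}/\tau+\kappa\|\delta_-\|_1\qquad\text{for all }\delta\in\R^p.
\end{equation}
\end{definition}

For $\delta\succeq0$ and $\nu=2$, \eqref{pos} is the condition of \cite{Mei,SH,KT}. That condition
in turn implies \eqref{pos} with $\kappa=1+1/\tau$, because
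$\tau\|\delta_+\|_1\leq\|f_{\delta_+}\|\leq\|f_\delta\|+\|\delta_-\|_1$. So $\kappa$ imposes nothing new.
We record it because it can stay bounded as $\tau\to0$. Indeed, suppose as in \cite{SH,KJ} that some
$w$ satisfies
\begin{equation}\label{w}
\tau\leq\langle w,\psi_j\rangle\leq(\kappa-1)\tau\qquad\text{for all }j.
\end{equation}
Then
\begin{equation}\label{wpos}
\|\delta\|_1\leq\langle w,f_\delta\rangle/\tau+\kappa\|\delta_-\|_1,
\end{equation}
which gives \eqref{pos} for both values of $\nu$ when $\max_i|w(X_i)|\leq1$.

We need two elementary facts. The first is a form of the transfer principle of \cite{Oli}.

\begin{lemma}\label{lem:basic}
Under the $(m,\phi)$-sparse eigenvalue condition,
\begin{equation}\label{transfer}
\phi\|\delta\|_2\leq\|f_\delta\|_{(\nu)}+\|\delta\|_1/\sqrt m\qquad\text{for all }\delta\in\R^p.
\end{equation}
If $\beta^*\in\Theta(s)$, $S=\{j:\beta_j^*>\lambda\}$ and $\beta^*+\delta\succeq0$, then $|S|\leq s$ and
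\begin{equation}\label{negative}
\|\delta_-\|_1\leq\|\delta_S\|_1+s\lambda\leq\sqrt s\|\delta\|_2+s\lambda.
\end{equation}
\end{lemma}

\begin{proof}
Let $\delta\neq0$, and let $\delta'$ be the average of $m$ independent copies of
$\|\delta\|_1\operatorname{sign}(\delta_J)e_J$, where $P(J=j)=|\delta_j|/\|\delta\|_1$. Then
$E\delta'=\delta$ and $E\|f_{\delta'}-f_\delta\|^2\leq\|\delta\|_1^2/m$. Now \eqref{transfer} follows from
$\phi\|\delta\|_2\leq\phi E\|\delta'\|_2\leq E\|f_{\delta'}\|_{(\nu)}$. For \eqref{negative}, note that
$\delta_j\geq-\beta_j^*$ and $|S|+\|\beta^*_{S^c}\|_1/\lambda=s(\beta^*)$.
\end{proof}

\subsection{Adaptive confidence sets}

Our basic confidence set is
\[
\hC=\{\beta\succeq0:L(f_b)\geq L(f_\beta)-\lambda\|b-\beta\|_1\text{ for all }b\in\R^p\}.
\]
For a differentiable loss, it consists of the non-negative vectors at which the gradient has
$\ell_\infty$-norm at most $\lambda$. This is the non-negative part of the feasible set of the Dantzig
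selector \cite{CT}. Its coverage is the classical validity of an inverted score test; see \cite{CHJ}
for quantile regression. Without the sign constraint the set is unbounded whenever $p>n$ and it is
non-empty.

\begin{theorem}\label{thm:upper}
Under Assumption \ref{as:score}, $P(\beta^*\in\hC)\geq1-\alpha/2$ for every design, every
$\beta^*\succeq0$ and every $P\in\cP(\beta^*)$.

Suppose in addition that the $(m,\phi)$-sparse and $(\tau,\kappa)$-positive eigenvalue conditions hold
and that $\beta^*\in\Theta(s)$. Let $\lambda_1\geq\lambda$ and put
\[
s_\tau=\frac1{\tau^2}+\frac{\kappa^2s}{\phi^2},\qquad M=\frac{25s_\tau\lambda_1}{c_0}.
\]
Suppose that Assumption \ref{as:margin} holds at radius $M$, that $s_\tau\leq m/4$ and that
$50s_\tau\lambda_1^2<c_0^2$. Then, on the event $\{\mathbf Z_M\leq\lambda_1M\}$, every $\beta\in\hC$
satisfies
\[
\|f_\beta-f^*\|_{(\nu)}^2\leq\frac{50s_\tau\lambda_1^2}{c_0^2},\qquad
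\|\beta-\beta^*\|_q^q\leq s_\tau\Big(\frac{25\lambda_1}{c_0\phi}\Big)^q.
\]
\end{theorem}

\begin{rmk}
The set $\hC$ does not depend on $s,m,\phi,\tau,\kappa,c_0$ or $q$. In the linear model we may take
$c_0=1/2$ and $\lambda_1=\lambda$, and the event in the theorem is then $\{\beta^*\in\hC\}$. If $\tau$
and $\phi$ are bounded below, the diameter is of order $s^{1/q}\lambda$ for $s\geq1$.
\end{rmk}

\begin{rmk}
For any estimator $\hat\beta$, such as that of \cite{KT}, the statistic
$\sup_{\beta\in\hC}\|\hat\beta-\beta\|_q$ is an honest error bound. On the event $\{\beta^*\in\hC\}$ it
exceeds the true error by at most $\diam_q\hC$. Similarly, $\sup_{\beta\in\hC}s(\beta)$ is an honest
upper confidence bound for the sparsity, and it is at most $s+M/\lambda$ on the event in the theorem.
\end{rmk}

\begin{rmk}
In the linear model, fix $u\in\R^n$, put $b=e_1-(\langle u,\psi_j\rangle)_j$, and let $z$ be the
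$(1-\alpha/4)$-quantile of $N(0,1)$. The interval
$\{\langle u,Y\rangle+b^\top\beta+x:\beta\in\hC,\ |x|\leq z\|u\|/\sqrt n\}$ is honest for $\beta_1^*$. Its
length is at most $2z\|u\|/\sqrt n+\|b\|_\infty\diam_1\hC$. Suppose that $\|u\|\lesssim1$ and
$\|b\|_\infty\lesssim\lambda$, as for the debiasing direction of \cite{JM}, and that $\tau$ is bounded
below. Then the length is $O(n^{-1/2}+s\log p/n)$ without knowledge of $s$. By \cite{CG17}, such
adaptation is impossible for unconstrained coefficients and unknown design covariance.
\end{rmk}

\begin{proof}[\bfseries\upshape Proof of Theorem \ref{thm:upper}]
Convexity gives $L(f_b)\geq L(f^*)+\langle\varepsilon,f_b-f^*\rangle$ for all $b$. Hence $\beta^*\in\hC$
whenever $\max_j|\langle\varepsilon,\psi_j\rangle|\leq\lambda$. This event fails with probability at most
$2pe^{-n\lambda^2/2}=\alpha/2$.

Let $\beta^*+\delta\succeq0$. Insert \eqref{negative} and \eqref{transfer} into \eqref{pos}. Since
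$\kappa\sqrt s/(\phi\sqrt m)\leq1/2$, we obtain
\begin{equation}\label{cone}
\|\delta\|_1\leq2\Big(\frac1\tau+\frac{\kappa\sqrt s}\phi\Big)\|f_\delta\|_{(\nu)}+2\kappa s\lambda
\leq\sqrt{8s_\tau}\,\|f_\delta\|_{(\nu)}+2s_\tau\lambda.
\end{equation}
We now localize by convexity, as in \cite{BvdG,KT}. Take $\beta\in\hC$ with $\beta\neq\beta^*$, and set
$\delta=t(\beta-\beta^*)$ with $t=\min\{1,M/\|\beta-\beta^*\|_1\}$. The definition of $\hC$ with
$b=\beta^*$, together with convexity, gives $L(f^*+f_\delta)\leq L(f^*)+\lambda\|\delta\|_1$. Therefore
\[
\mathcal E(f^*+f_\delta)\leq\lambda M+\mathbf Z_M\leq2\lambda_1M<c_0.
\]
Assumption \ref{as:margin} yields $\|f_\delta\|_{(\nu)}^2\leq50s_\tau\lambda_1^2/c_0^2$. By \eqref{cone},
$\|\delta\|_1\leq22s_\tau\lambda_1/c_0<M$, so $t=1$. Finally, \eqref{transfer} and $s_\tau\leq m/4$ give
$\phi\|\delta\|_2\leq20\sqrt{s_\tau}\lambda_1/c_0$, and \eqref{holder} completes the proof.
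\end{proof}

\subsection{Necessity of the positive eigenvalue condition}

In the rest of this section we consider the linear model. Define
\[
\Lambda(s)=\sup\{\|\delta\|_1:\|f_\delta\|\leq n^{-1/2},\ \|\delta_-\|_1\leq s\lambda\},\qquad
\tau_*=\min\{\|f_\beta\|:\beta\succeq0,\ \|\beta\|_1=1\}.
\]
The quantity $\Lambda(s)$ is a modulus of continuity in the sense of \cite{Don,CL}. Since
$\|\delta\|_1=\sum_j\delta_j+2\|\delta_-\|_1$, it is within $2s\lambda$ of the value of a convex program.
Note that $\Lambda(s)\geq\Lambda(0)=1/(\tau_*\sqrt n)\geq n^{-1/2}$, and that \eqref{pos} implies
\begin{equation}\label{Lambdabound}
\Lambda(s)\leq1/(\tau\sqrt n)+\kappa s\lambda.
\end{equation}

\begin{theorem}\label{thm:lower}
In the linear model, for every design and every integer $0\leq s\leq\sqrt p$,
\[
D_q(s)^q\geq c\Big\{s\lambda^q+n^{-q/2}\big(\sqrt n\,\Lambda(s)\big)^{(4-q)/3}\Big\},
\]
where $c$ depends only on $\alpha$. In particular, $D_q(s)^q\geq cn^{-q/2}\tau_*^{-(4-q)/3}$.
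\end{theorem}

\begin{corollary}\label{cor:iff}
Consider a sequence of designs with $p\to\infty$ satisfying the $(m,\phi)$-sparse eigenvalue
condition, where $\phi$ is fixed and $m$ grows faster than every power of $\log p$. Let $\pl$ denote a
fixed power of $\log p$, not necessarily the same at each occurrence. For any $q\in[1,2]$, the
following statements, understood for large $p$, are equivalent.
\begin{enumerate}
\item[(i)] $\tau_*\geq1/\pl$.
\item[(ii)] $D_q(1)\leq\lambda\cdot\pl$.
\item[(iii)] A single honest set has $\ell_q$-diameter at most $s^{1/q}\lambda\cdot\pl$, with
probability at least $1/2$, for all $1\leq s\leq m/\pl$ and all $\beta^*\in\Theta(s)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{thm:upper} with $\tau=\tau_*$ and $\kappa=1+1/\tau_*$ shows that (i) implies (iii), since
$m\leq n$. Clearly (iii) implies (ii). By Theorem \ref{thm:lower}, (ii) implies (i).
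\end{proof}

\begin{rmk}\label{rmk:sharp}
The exponent $(4-q)/3$ cannot be increased. Take $p=n^3$ and $\psi_j(X_1)=n^{-1/4}$, and let the other
entries be independent and uniform on $\{-1/2,1/2\}$. With high probability, $\tau_*=n^{-3/4}$ by
\eqref{wendel} below, and the sparse eigenvalue condition holds with $m\asymp\lambda^{-2}$ and
$\phi\asymp1$ by Lemma \ref{lem:design}. For large $C$, the set
\[
\{\beta\succeq0:f_\beta(X_1)\leq Y_1+C,\ \|f_\beta\|^2\leq2(\|Y\|^2-1)+Cn^{-1/2}\}
\]
is honest by Chebyshev's inequality. Under $P_0$, with probability at least $1/2$, its elements satisfy
$\|\beta\|_1\lesssim n^{1/4}$ and, by \eqref{transfer}, $\|\beta\|_2^2\lesssim n^{-1/2}\log n$. Hence
$D_q(0)^q\lesssim n^{-q/2}\tau_*^{-(4-q)/3}\log n$ by \eqref{holder}.
\end{rmk}

A small $\tau_*$ provides an undetectable vector with a large $\ell_1$-norm, but its $\ell_2$-norm may
be tiny. We have to concentrate it on few coordinates while keeping it undetectable. Independent
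sampling of coordinates creates fluctuations along the leading directions of the design, over which we
have no control. We therefore use balanced sampling, based on the following result.

\medskip\noindent
\textbf{Gram--Schmidt walk} (\cite{BDGL}, Theorem 1.3 of the arXiv version). \emph{For any vectors
$v_1,\dots,v_k$ of Euclidean norm at most one, there are random signs $\sigma_1,\dots,\sigma_k$ such that
$E\exp(u^\top\sum_i\sigma_iv_i)\leq\exp(20\|u\|_2^2)$ for all $u$.}
\medskip

We apply it by repeated halving, a device also used in kernel thinning \cite{DM}.

\begin{lemma}\label{lem:prior}
There are absolute constants $N_0,c>0$ with the following property. For every design and every
$b\succeq0$ with $N:=\sqrt n\|b\|_1\geq N_0$, there is a prior $\Pi$ such that
$\TV(\int P_\beta\,d\Pi,P_b)\leq1/10$. Every $\beta$ in its support is non-negative, vanishes where $b$
does, and satisfies
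\[
\|\beta\|_1\leq2\|b\|_1,\qquad\|\beta\|_q^q\geq cn^{-q/2}N^{(4-q)/3}.
\]
\end{lemma}

\begin{proof}
Let $A$ be the $n\times p$ matrix with columns $A_j=(\psi_j(X_i)/\sqrt n)_i$, so that $\|A_j\|_2\leq1$.
With $\theta=\sqrt n\beta$ we have $P_\beta=N(A\theta,I_n)$. Put $a=(c_1/N)^{1/3}$, where $c_1\leq1$ is a
small absolute constant, and put $a_r=2^{r-J}a$ for $0\leq r\leq J$. Let $\theta^0$ be $\sqrt nb$ rounded
down to multiples of $a_0$. Choose $J$ so large that $\|\theta^0-\sqrt nb\|_1\leq1/10$. Then
\begin{equation}\label{rounding}
\TV(N(A\theta^0,I_n),P_b)\leq1/20.
\end{equation}

Given $\theta^r$, regard it as a sum of $\|\theta^r\|_1/a_r$ atoms of the form $a_re_j$. Attach the vector
$(A_j,1)/\sqrt2\in\R^{n+1}$ to each atom $a_re_j$, and sign the atoms by the Gram--Schmidt walk. Delete
the atoms with sign $-1$ and double those with sign $+1$. The result is $\theta^{r+1}$, whose entries are
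non-negative multiples of $a_{r+1}$.

Consider $W_r=(A\theta^r,\|\theta^r\|_1)$. Given the past, $W_{r+1}-W_r$ is sub-Gaussian with variance
proxy $80a_r^2$. In particular it is centered and has variance at most $80a_r^2$ in every direction. It
also lies in a given subspace of dimension at most $\|\theta^r\|_1/a_r$. Hence $(W_r)$ is a martingale and
\[
E\|W_{r+1}-W_r\|_2^2\leq80a_rE\|\theta^r\|_1\leq80a_rN.
\]
Let $U=A(\theta^J-\theta^0)$. Since $\sum_{r<J}a_r\leq a$ and $\sum_{r<J}a_r^2\leq a^2/3$, we get
\[
Ee^{u^\top U}\leq e^{14a^2\|u\|_2^2},\qquad E\|U\|_2^2\leq80aN,\qquad
\operatorname{Var}\|\theta^J\|_1\leq27a^2.
\]
Let $\zeta=10^{-3}$. If $N_0$ is large, the event
\[
B=\{\|U\|_2^2\leq80aN/\zeta,\ N/2\leq\|\theta^J\|_1\leq2N\}
\]
has probability at least $1-2\zeta$. Let $\Pi$ be the law of $\theta^J/\sqrt n$ given $B$. Let $(U',B')$ be
an independent copy of $(U,B)$. The $\chi^2$-divergence of $\int P_\beta\,d\Pi$ from $N(A\theta^0,I_n)$
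satisfies
\[
1+\chi^2=\frac{E[e^{U^\top U'}1_B1_{B'}]}{P(B)^2}
\leq\frac{E[e^{14a^2\|U'\|_2^2}1_{B'}]}{P(B)^2}
\leq\frac{e^{1120a^3N/\zeta}}{1-2\zeta}=\frac{e^{1120c_1/\zeta}}{1-2\zeta}.
\]
For small $c_1$ this is at most $1.01$. The inequality $\TV\leq\sqrt{\chi^2}/2$ and \eqref{rounding} give
the bound on the total variation. Every non-zero entry of $\theta^J$ is at least $a$. So on $B$ we have
$\|\theta^J\|_q^q\geq a^{q-1}N/2\geq c_1^{1/3}N^{(4-q)/3}/2$.
\end{proof}

The passage from testing to confidence sets is standard.

\begin{lemma}\label{lem:test}
In any model, let $\beta^*\in\Theta(s)$ and let $P\in\cP(\beta^*)$ be regular. Let $Q$ be a mixture of laws
in $\cP(\beta)$ over vectors $\beta\succeq0$ with $\|\beta-\beta^*\|_q\geq r$. If $\TV(P,Q)\leq1/5$, then
$D_q(s)\geq r$.
\end{lemma}

\begin{proof}
An honest set contains a point at distance at least $r$ from $\beta^*$ with $Q$-probability at least
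$1-\alpha$. So it contains both such a point and $\beta^*$ with $P$-probability at least
$1-2\alpha-1/5>1/2$.
\end{proof}

\begin{proof}[\bfseries\upshape Proof of Theorem \ref{thm:lower}]
Recall that $\TV(P_\beta,P_b)\leq\sqrt n\|f_\beta-f_b\|/2$. Comparing $0$ with $e_1/(5\sqrt n)$ gives
$D_q(s)\geq1/(5\sqrt n)$.

Let $\delta$ be feasible in the definition of $\Lambda(s)$. We may assume that
$\|\delta_+\|_1\geq\|\delta\|_1/2$, since otherwise $-\delta$ is feasible and has this property. Put
$b=\delta_+/5$ and $\beta^*=\delta_-/5\in\Theta(s)$, so that $\TV(P_b,P_{\beta^*})\leq1/10$. Suppose that
$\sqrt n\|b\|_1\geq N_0$, and take the prior of Lemma \ref{lem:prior}. Its vectors vanish on the support of
$\beta^*$. Lemma \ref{lem:test} therefore gives
\[
D_q(s)^q\geq cn^{-q/2}(\sqrt n\|\delta\|_1)^{(4-q)/3}.
\]
If $\sqrt n\|b\|_1<N_0$, the same bound follows from $D_q(s)\geq1/(5\sqrt n)$. Now take the supremum over
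$\delta$.

The term $s\lambda^q$ is the usual minimax bound \cite{YZ}, and we include the argument. We may assume that
$s\geq1$ and that $p$ is large. Form $s$ disjoint blocks of $d=\lfloor p/s\rfloor$ coordinates. Let $\beta$
have one entry $a=c_1\lambda$ in each block, at independent uniform positions. The mutual information
between $\beta$ and $Y$ is at most $nE\|f_\beta-f_{E\beta}\|^2/2\leq nsa^2/2$. A given vector of this family
agrees with $\beta$ in more than $s/2$ blocks with probability at most $2^sd^{-s/2}$. By Fano's inequality,
an estimator with values in the family does so with probability at most
\[
\frac{nsa^2/2+\log2}{(s/2)\log(d/4)}\leq\frac15,
\]
if $c_1$ is small. Apply this to the first member of the family that lies in an honest set $\mathcal C$
(any member if there is none). For some $\beta$ in the family we get
$P_\beta(\diam_q\mathcal C\geq s^{1/q}a)\geq4/5-\alpha>1/2$.
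\end{proof}

\subsection{The optimal diameter for a given design}

For $q=1$, the lower bound of Theorem \ref{thm:lower} is $s\lambda+\Lambda(s)$. We now show that a subset
of $\hC$ attains it. Put
\[
\pi(s)=1+\frac{\Lambda(s)}{s\lambda}.
\]

\begin{theorem}\label{thm:exact}
In the linear model, suppose that the $(m,\phi)$-sparse eigenvalue condition holds. There is an honest
set $\hC_1\subset\hC$ such that, for every $s\geq1$ with $s\pi(s)^2\leq\phi^2m/16$ and every
$\beta^*\in\Theta(s)$,
\[
(\diam_q\hC_1)^q\leq C\pi(s)s\lambda^q
\]
with probability at least $1-\alpha$. If in addition $s\leq\sqrt p$ is an integer, then
\[
D_1(s)\asymp s\lambda+\Lambda(s).
\]
\end{theorem}

\begin{rmk}
Thus $\pi(s)$ is the exact factor by which honesty inflates the rate $s\lambda$. By \eqref{Lambdabound},
the theorem replaces the term $\lambda/\tau^2$ in the $\ell_1$-bound of Theorem \ref{thm:upper} by
$1/(\tau\sqrt n)$. Section \ref{sec:equi} shows that this improvement is impossible for a general convex
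loss.
\end{rmk}

\begin{proof}[\bfseries\upshape Proof of Theorem \ref{thm:exact}]
We use the following form of duality twice. A linear form dominated by a sum of two finite sublinear
functions is a sum of two linear forms, one dominated by each.

\emph{Construction.} Let $\sigma\in\{-1,0,1\}^p$ have $d\geq1$ non-zero entries. By \eqref{transfer},
$\sigma^\top\delta\leq(\sqrt d/\phi)(\|f_\delta\|+\|\delta\|_1/\sqrt m)$. So there is $v_\sigma$ with
\[
\|v_\sigma\|\leq\sqrt d/\phi,\qquad\max_j|\langle v_\sigma,\psi_j\rangle-\sigma_j|\leq\sqrt d/(\phi\sqrt m).
\]
These are contrast vectors of the kind used in \cite{JN}. For each integer $k\geq0$ put $r_k=2^k\lambda$.
Let $w_k$ minimize $\max_j\langle w,\psi_j\rangle$ subject to $\|w\|\leq\sqrt nr_k$ and
$\min_j\langle w,\psi_j\rangle\geq1$, and let $w_k=0$ if there is no such $w$. Put
$k(\beta)=\lceil\log_2(1+s(\beta))\rceil$ and $z_l=\sqrt{2\log(2^{l+3}/\alpha)}$. The set $\hC_1$ consists of
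those $\beta\in\hC$ for which
\begin{align}
|\langle v_\sigma,f_\beta-Y\rangle|&\leq2\|v_\sigma\|\sqrt d\,\lambda&&\text{for all }\sigma,\label{vtest}\\
\langle w_k,f_\beta-Y\rangle&\leq z_{k(\beta)-k}\,r_k&&\text{for }0\leq k\leq k(\beta).\label{wtest}
\end{align}
At the true vector, \eqref{vtest} fails with probability at most
$2\sum_{d\geq1}(2p)^d(\alpha/4p)^{4d}\leq\alpha/4$, and \eqref{wtest} fails with probability at most
$\sum_{l\geq0}2^{-l-3}\alpha=\alpha/4$. Hence $\hC_1$ is honest.

\emph{Size.} Write $\pi=\pi(s)$ and $R=\pi s\lambda=s\lambda+\Lambda(s)$. Let $k$ be the least integer with
$r_k\geq R$, so that $r_k<2R$. By homogeneity,
\[
\sum_j\delta_j\leq\Lambda(s)\big\{\sqrt n\|f_\delta\|+\|\delta_-\|_1/(s\lambda)\big\}\qquad\text{for all }\delta.
\]
Duality gives $w$ with $\|w\|\leq\sqrt n\Lambda(s)$ and $1\leq\langle w,\psi_j\rangle\leq\pi$ for all $j$.
Consequently $1\leq\langle w_k,\psi_j\rangle\leq\pi$ for all $j$.

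With probability at least $1-\alpha$, the vector $\beta^*$ lies in $\hC$ and satisfies \eqref{vtest}, and
$\langle w_k,Y-f^*\rangle\leq z_0r_k$. We work on this event. Take $\beta\in\hC_1$ and put
$\delta=\beta-\beta^*$. Both vectors lie in $\hC$, so $\max_j|\langle\psi_j,f_\delta\rangle|\leq2\lambda$ and
$\|f_\delta\|^2\leq2\lambda\|\delta\|_1$. By \eqref{transfer},
\begin{equation}\label{l2l1}
\phi\|\delta\|_2\leq\sqrt{2\lambda\|\delta\|_1}+\|\delta\|_1/\sqrt m.
\end{equation}

Suppose first that $k(\beta)<k$. Then $s(\beta)\leq2^{k-1}\leq\pi s$. At most $2\pi s$ coordinates exceed
$\lambda$ in $\beta$ or in $\beta^*$, and therefore $\|\delta\|_1\leq\sqrt{2\pi s}\|\delta\|_2+2R$. Since
$\sqrt{2\pi s/m}\leq\phi/2$, \eqref{l2l1} gives $\|\delta\|_1\lesssim R$.

Suppose next that $l=k(\beta)-k\geq0$. Let $S$ be as in Lemma \ref{lem:basic}. Applying \eqref{vtest} to
$\beta$ and $\beta^*$ with $\sigma=\operatorname{sign}(\delta_S)$, and then \eqref{negative}, we get
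\[
\|\delta_-\|_1\leq\frac{5s\lambda}\phi+\frac{\sqrt s}{\phi\sqrt m}\|\delta\|_1.
\]
By \eqref{wtest}, $\langle w_k,f_\delta\rangle\leq4z_lR$. Hence
\[
\|\delta\|_1\leq\langle w_k,f_\delta\rangle+2\pi\|\delta_-\|_1\leq(4z_l+10/\phi)R+\|\delta\|_1/2,
\]
so that $\|\delta\|_1\lesssim z_lR$. On the other hand, $s(\beta)\leq s+\|\delta\|_1/\lambda$ gives
\[
2^lR\leq2^{k(\beta)}\lambda\leq2(1+s(\beta))\lambda\leq4R+2\|\delta\|_1.
\]
Thus $2^l\lesssim z_l\lesssim\sqrt{l+1}$. So $l$ is bounded, and again $\|\delta\|_1\lesssim R$.

In both cases, \eqref{l2l1} and $R\leq m\lambda$ give $\|\delta\|_2^2\lesssim\lambda R$. The bound on the
diameter follows from \eqref{holder}, and the last claim from Theorem \ref{thm:lower}.
\end{proof}

\section{Application to Lipschitz loss functions}\label{sec:lip}

We now assume that the $Y_i$ are independent, that Assumption \ref{as:score} holds, and that the following
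conditions are met.
\begin{enumerate}
\item[{[A1]}] The map $a\mapsto\ell(a,y)$ is $1$-Lipschitz.
\item[{[A2]}] For some $c_0\in(0,1]$, every regular law satisfies
$E[\ell(f^*(X_i)+t,Y_i)-\ell(f^*(X_i),Y_i)]\geq2c_0t^2$ for all $i$ and all $|t|\leq1$.
\end{enumerate}
Put $K_X=\max\{1,\max_{i,j}|\psi_j(X_i)|\}$ and $\mathcal H(f)=n^{-1}\sum_i\min\{f(X_i)^2,|f(X_i)|\}$. The
Huber function is convex and lies between $\min\{t^2,|t|\}/2$ and $\min\{t^2,|t|\}$. Jensen's inequality
therefore gives
\begin{equation}\label{huber}
\min\{\|f\|_{(1)}^2,\|f\|_{(1)}\}\leq2\mathcal H(f).
\end{equation}

\begin{theorem}\label{thm:lip}
Suppose that \textup{[A1]--[A2]} and the $(m,\phi)$-sparse and $(\tau,\kappa)$-positive eigenvalue conditions
hold. For each $\eta>0$ there are $c,C>0$, depending also on $\eta$, with the following property. Assume that
$s_\tau\leq c\min\{m,\lambda^{-2}\}$ and, if $\nu=2$, that $K_Xs_\tau\lambda\leq c$. Then, for every
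$\beta^*\in\Theta(s)$ and every regular law,
\[
P\big((\diam_q\hC)^q\leq Cs_\tau\lambda^q\big)\geq1-\eta.
\]
\end{theorem}

\begin{proof}
By [A2] and convexity, $\mathcal E(f^*+f)\geq2c_0\mathcal H(f)$. For $\nu=1$, \eqref{huber} gives
Assumption \ref{as:margin} at every radius. For $\nu=2$, it holds whenever $K_XM\leq1$. Symmetrization and
contraction \cite[Chapter 14]{BvdG} give $E\mathbf Z_M\leq4M\sqrt{2\log(2p)/n}\leq4M\lambda$. Now apply
Theorem \ref{thm:upper} with $\lambda_1=4\lambda/\eta$ and use Markov's inequality.
\end{proof}

\begin{example}[Logistic regression]
Let $G(a)=1/(1+e^{-a})$ and $\ell(a,y)=\log(1+e^a)-ay$. Under the single law in $\cP(\beta)$, $Y_i$ is
Bernoulli with mean $G(f_\beta(X_i))$. Assumption \ref{as:score} holds with $\varepsilon_i=G(f^*(X_i))-Y_i$.
Fix $K_0\geq1$, and call the law regular if $\max_i|f_\beta(X_i)|\leq K_0$. Then [A1]--[A2] hold with
$c_0=G'(K_0+1)/4$.
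\end{example}

\begin{example}[Quantile regression]
Let $\gamma\in(0,1)$ and $\ell(a,y)=(y-a)(\gamma-1_{\{y\leq a\}})$. The set $\cP(\beta)$ consists of all
products of continuous laws with $P(Y_i\leq f_\beta(X_i))=\gamma$. Assumption \ref{as:score} holds with
$\varepsilon_i=1_{\{Y_i\leq f^*(X_i)\}}-\gamma$. Call a law regular if each $Y_i$ has a density that is at
least $g_0$ within distance one of $f_\beta(X_i)$. Then [A1]--[A2] hold with $c_0=g_0/4$. Write
$\gamma'=\min\{\gamma,1-\gamma\}$. We fix $g_0\leq\gamma'/8$ so small that normal laws with unit variance and
the correct quantiles are regular.
\end{example}

The positive eigenvalue condition remains necessary in both examples.

\begin{theorem}\label{thm:glmlower}
Theorem \ref{thm:lower} holds for quantile regression. For logistic regression, every design satisfies
\[
D_q(0)^q\gtrsim n^{-q/2}\min\{1/\tau_*,\ n^{1/3}/K_X\}^{(4-q)/3},
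\]
and $D_q(s)^q\gtrsim s\lambda^q$ for integers $s\leq\min\{\sqrt p,1/(K_X\lambda)\}$. If $K_X$ is bounded,
Corollary \ref{cor:iff} holds in both models, with the range $1\leq s\leq\min\{m,\sqrt n\}/\pl$ and regular
laws in \textup{(iii)}.
\end{theorem}

\begin{proof}
After a known shift of $Y$, the linear model is a regular submodel of quantile regression. This proves the
first claim.

In logistic regression, the Kullback--Leibler divergence between the laws at $\beta$ and $b$ is at most
$n\|f_\beta-f_b\|^2/8$. So the two-point and Fano arguments in the proof of Theorem \ref{thm:lower} still
apply. They give $D_q(0)\gtrsim n^{-1/2}$ and $D_q(s)^q\gtrsim s\lambda^q$. The laws used are regular because
$K_Xs\lambda\leq1$.

Next put $N=c_1\min\{1/\tau_*,n^{1/3}/K_X\}$ with a small absolute constant $c_1$. We may assume that
$N\geq N_0$. Choose $b\succeq0$ with $\sqrt n\|b\|_1=N$ and $\sqrt n\|f_b\|=\tau_*N\leq c_1$. Let $\Pi$ be the
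prior of Lemma \ref{lem:prior}. Keeping only the signs of the Gaussian responses cannot increase the total
variation. Hence the $\Pi$-mixture of Bernoulli products with means $\Phi(f_\beta(X_i))$ is within
$1/10+c_1/2$ of the uniform law, where $\Phi$ is the standard normal distribution function.

With $c_2=4/\sqrt{2\pi}$ we have $G(c_2x)=\Phi(x)+O(|x|^3)$. On the support of $\Pi$ we have
$|f_\beta(X_i)|\leq2c_1n^{-1/6}$. So the Kullback--Leibler divergence between this Bernoulli product and the
logistic law at $c_2\beta$ is $O(c_1^6)$. For small $c_1$, Pinsker's inequality and Lemma \ref{lem:test},
applied to $\beta^*=0$ and the law of $c_2\beta$, give the stated bound.

The last claim follows from these bounds and Theorem \ref{thm:lip} with $\nu=2$.
\end{proof}

In logistic regression, one additional test gives the same dependence on $\tau$ as in the linear model.

\begin{theorem}\label{thm:logit}
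In logistic regression, suppose that the $(m,\phi)$-sparse eigenvalue condition holds with $\nu=1$, and that
some $w$ with $\max_i|w(X_i)|\leq1$ satisfies \eqref{w}. There is an honest set $\hC_2\subset\hC$ with the
following property. If $s_\tau\leq c\min\{m,\lambda^{-2}\}$, $\beta^*\in\Theta(s)$ and the law is regular, then
with probability at least $1-\alpha$,
\[
(\diam_q\hC_2)^q\leq C\lambda^{q-1}\Big(\frac1{\tau\sqrt n}+\kappa^2s\lambda\Big).
\]
\end{theorem}

\begin{proof}
Choose a bounded function $b$, with bounded first and second derivatives, that equals $1/G'$ on $[-K_0,K_0]$.
Put $r(x,y)=b(x)(G(x)-y)$ and
\[
\hC_2=\Big\{\beta\in\hC:\langle w,r(f_\beta,Y)\rangle\leq\sup_x|b(x)|\sqrt{2\log(2/\alpha)/n}\Big\}.
\]
This set is honest by Hoeffding's inequality. The same inequality shows that, with probability at least
$1-\alpha$,
\[
\beta^*\in\hC,\qquad|\langle w,r(f^*,Y)\rangle|\lesssim n^{-1/2},\qquad
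\max_j|\langle wb'(f^*)\varepsilon,\psi_j\rangle|\lesssim\lambda.
\]
On this event take $\beta\in\hC_2$ and put $\delta=\beta-\beta^*$. The gradients of the loss at $\beta$ and
$\beta^*$ have $\ell_\infty$-norm at most $\lambda$. Hence
\[
G'(K_0+1)\mathcal H(f_\delta)\leq\langle G(f_\beta)-G(f^*),f_\delta\rangle\leq2\lambda\|\delta\|_1.
\]
Together with \eqref{huber} and \eqref{transfer}, this gives
\begin{equation}\label{logitl2}
\|\delta\|_2\lesssim\sqrt{\lambda\|\delta\|_1}+(\lambda+m^{-1/2})\|\delta\|_1.
\end{equation}
The first two derivatives of $r$ in $x$ are bounded, and
$\partial_xr(f^*(X_i),Y_i)=1+b'(f^*(X_i))\varepsilon_i$. Taylor's formula therefore yields
\[
\langle w,f_\delta\rangle\leq\langle w,r(f_\beta,Y)-r(f^*,Y)\rangle+C\lambda\|\delta\|_1+C\mathcal H(f_\delta)
\lesssim n^{-1/2}+\lambda\|\delta\|_1.
\]
Insert this bound, \eqref{negative} and \eqref{logitl2} into \eqref{wpos}. We obtain
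\[
\|\delta\|_1\lesssim\frac1{\tau\sqrt n}+\kappa s\lambda+\kappa\sqrt{s\lambda\|\delta\|_1}
+\sqrt{s_\tau}(\lambda+m^{-1/2})\|\delta\|_1.
\]
For small $c$ the last term is absorbed by the left side. So
$\|\delta\|_1\lesssim R:=1/(\tau\sqrt n)+\kappa^2s\lambda$. Since $R\leq s_\tau\lambda$, \eqref{logitl2} gives
$\|\delta\|_2^2\lesssim\lambda R$, and \eqref{holder} finishes the proof.
\end{proof}

\section{Exact rates under equicorrelation}\label{sec:equi}

The simulations in \cite{KT} examine how sign-constrained estimators improve as the covariates become more
correlated. For confidence sets, we can determine the effect of correlation exactly in an equicorrelated
design.

\subsection{Equicorrelated design}

Let the $\psi_j(X_i)$ be independent random signs with mean $\sqrt\rho$, where $0\leq\rho\leq1/4$. The expected
Gram matrix has ones on the diagonal and $\rho$ elsewhere. The design is drawn once and then held fixed, so
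$D_q(s)$ is a function of it. We let $n\to\infty$ with $p\geq n^3$ and $\log p=o(n)$.

\begin{theorem}\label{thm:equi}
Let $\zeta>0$, and allow the constants to depend on $\zeta$. For large $n$, each of the following statements
holds with probability at least $1-\zeta$ over the design.
\begin{enumerate}
\item[(a)] If $\rho\leq\log p/(4n)$, then $D_q(0)=\infty$ in all three models.
\item[(b)] Let $\rho\geq C\lambda^2$, and let $1\leq s\leq c\lambda^{-2}$ be an integer, with $s\leq1/\lambda$ in
logistic regression. Then
\[
D_q(s)^q\asymp
\begin{cases}
\lambda^q\big(s+(\rho\log p)^{-1/2}\big)&\text{in linear and logistic regression},\\[2pt]
\lambda^q\big(s+\rho^{-1}\big)&\text{in quantile regression}.
\end{cases}
\]
These rates are attained by $\hC_1$, $\hC_2$ and $\hC$ respectively, which do not depend on $s$ or $q$.
\end{enumerate}
\end{theorem}

\begin{rmk}
Adaptation at sparsity $s$ is possible if and only if $\rho\gtrsim1/(s^2\log p)$ in linear and logistic
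regression, and if and only if $\rho\gtrsim1/s$ in quantile regression, within the range of (b). At
$\rho\asymp\lambda^2$, the second term for linear and logistic regression gives the Euclidean diameter
$n^{-1/4}$ of \cite{NvdG}. The quantile case shows that the term $\tau^{-2}$ in Theorem \ref{thm:upper} cannot
be improved by any confidence set.
\end{rmk}

\begin{lemma}\label{lem:design}
For large $n$, the following hold with probability at least $1-\zeta$. The $(m,\phi)$-sparse eigenvalue
condition holds with $\nu=1$, an absolute constant $\phi$ and $m=\lfloor c\lambda^{-2}\rfloor$. If
$\sqrt\rho\geq4\lambda$, the constant function $w=1$ satisfies \eqref{w} with $\tau=\sqrt\rho/2$ and $\kappa=4$.
\end{lemma}

\begin{proof}
For $\|\delta\|_2=1$, write $f_\delta(X_1)=\mu+Z$ with $EZ=0$. We have $EZ^2\geq3/4$ and $EZ^4\leq C$. By
H\"older's inequality,
\begin{equation}\label{khin}
E|Z|\geq(EZ^2)^{3/2}/(EZ^4)^{1/2}\geq4\phi
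\end{equation}
for an absolute constant $\phi>0$. Hence $E\|f_\delta\|_{(1)}=E|\mu+Z|\geq E|Z|/2\geq2\phi$. By symmetrization
and contraction, the supremum of $|\,\|f_\delta\|_{(1)}-E\|f_\delta\|_{(1)}|$ over $\|\delta\|_1\leq\sqrt m$ has
mean at most $4\sqrt m\lambda$. Markov's inequality gives the first claim. By Hoeffding's inequality,
$\max_j|\langle1,\psi_j\rangle-\sqrt\rho|\leq2\lambda$ with probability tending to one, which gives the second.
\end{proof}

\begin{proof}[\bfseries\upshape Proof of Theorem \ref{thm:equi}(a) and of the upper bounds]
The upper bounds follow from Lemma \ref{lem:design}, \eqref{Lambdabound} and Theorems \ref{thm:exact},
\ref{thm:logit} and \ref{thm:lip}. Their conditions hold because $s_\tau$ and $s\pi(s)^2$ are both
$O(s+1/\rho)$.

For (a), consider the symmetric set of $x\in\{-1,1\}^n$ with $|\sum_ix_i|\leq2\sqrt n$. It has uniform measure at
least $3/4$. On it, the density of $\psi_j$ with respect to the uniform law is at least
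$\exp(-n\rho-3\sqrt{n\rho})\geq p^{-1/2}$. So the law of $\psi_j$ is a mixture in which a symmetric law has
weight at least $3/(4\sqrt p)$. With probability tending to one, $N\geq\sqrt p/2$ columns come from this
component. For $N$ independent symmetric non-zero vectors in $\R^n$, Wendel's counting argument \cite{Wen} gives
\begin{equation}\label{wendel}
P(0\text{ is not in their convex hull})\leq2^{1-N}\sum_{i<n}\binom{N-1}i.
\end{equation}
The right side tends to zero because $N/n\to\infty$. Hence $f_b=0$ for some non-zero $b\succeq0$. Apply
Lemma \ref{lem:test} to $0$ and arbitrarily large multiples of $b$.
\end{proof}

The lower bound $s\lambda^q$ is contained in Theorems \ref{thm:lower} and \ref{thm:glmlower}. For the second term
we use a prior with random support and average the $\chi^2$-divergence over the design, as in \cite{ITV}. From
now on $\rho\geq C\lambda^2$.

Let $1\leq k\leq1/\rho$ be an integer, and let $a=c_1\lambda$ with $c_1$ small. Let $T$ be $a$ times a sum of $k$
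independent signs with mean $\sqrt\rho$, and put $\sigma=a\sqrt k$. Then $k\leq n$ and
\begin{equation}\label{moments}
\sigma\leq c_1,\qquad ET=\sigma\sqrt{k\rho}\leq\sigma,\qquad ET^2\leq2\sigma^2,
\end{equation}
and $T-ET$ is sub-Gaussian with variance proxy $\sigma^2$. Let $(Q_t)_{|t|\leq ka}$ be laws of a single response.
We require that $\bigotimes_iQ_{f_\beta(X_i)}\in\cP(\beta)$ for all $\beta\succeq0$ with $\|\beta\|_1\leq ka$, and
that $Q_0^{\otimes n}$ be regular. Write $R_t=dQ_t/dQ_0$, and let $\langle\cdot,\cdot\rangle_0$ and $\|\cdot\|_0$
be the inner product and norm of $L^2(Q_0)$.

\begin{lemma}\label{lem:second}
Suppose that $E\|R_T-1\|_0^2\leq C_1\sigma^2$ and $n\|ER_T-1\|_0^2\leq C_1c_1^2$. If $c_1$ is small enough in terms
of $C_1$ and $\zeta$, and $n$ is large, then $D_q(0)^q\geq ka^q$ with probability at least $1-\zeta$.
\end{lemma}

\begin{proof}
Let $\beta$ equal $a$ on a uniformly random set of $k$ coordinates and zero elsewhere. Let $\beta'$ be an
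independent copy, and let $J$ be the size of the intersection of their supports. Fix $\beta$ and $\beta'$, and put
$T=f_\beta(X_1)$ and $T'=f_{\beta'}(X_1)$. The element $R_T$ of $L^2(Q_0)$ is a symmetric function of $k$
independent signs. Let $v_d$ be the expected squared norm of one term of order $d$ in its Hoeffding
decomposition. Since $\binom Jd\leq(J/k)\binom kd$ for $d\geq1$,
\[
E\langle R_T,R_{T'}\rangle_0=1+\|ER_T-1\|_0^2+\sum_{d\geq1}\binom Jdv_d\leq1+\frac{C_1c_1^2}n+C_1Ja^2.
\]
Let $\chi^2$ be the divergence of the mixture over $\beta$ from $Q_0^{\otimes n}$. The rows of the design are
independent, so averaging over the design gives
\[
1+E\chi^2\leq e^{C_1c_1^2}Ee^{C_1na^2J}\leq e^{C_1c_1^2}\Big(1+\frac kpe^{C_1na^2}\Big)^k.
\]
The last step uses the domination of the hypergeometric law by the binomial law in convex order. For small $c_1$
and large $n$ we have $e^{C_1na^2}\leq p^{1/4}$. Since $k\leq p^{1/3}$, the last factor tends to one. Markov's
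inequality now shows that the total variation is at most $1/5$ with probability at least $1-\zeta$. Apply
Lemma \ref{lem:test}.
\end{proof}

It remains to choose $k$ and $(Q_t)$ in each model. If the value of $k$ below is zero, the second term in (b) is
$O(1)$ and there is nothing more to prove.

\subsection{Linear and logistic regression}

Take $k=\lfloor(\rho\log p)^{-1/2}\rfloor$. In the linear model, $Q_t=N(t,1)$ and
\[
\|R_t-1\|_0^2=e^{t^2}-1,\qquad\|R_t-1-ty\|_0^2=e^{t^2}-1-t^2\leq t^4e^{t^2}.
\]
In logistic regression, $Q_t$ is Bernoulli with mean $G(t)$, and $R_t(y)=1+(2y-1)\tanh(t/2)$. In both cases,
\eqref{moments} and sub-Gaussianity give, for small $c_1$,
\[
E\|R_T-1\|_0^2\lesssim\sigma^2,\qquad\|ER_T-1\|_0\lesssim ET+\sigma^2=ka(\sqrt\rho+a)\leq2ka\sqrt\rho.
\]
Hence $n\|ER_T-1\|_0^2\lesssim na^2/\log p\lesssim c_1^2$. Lemma \ref{lem:second} gives
$D_q(0)^q\gtrsim\lambda^q(\rho\log p)^{-1/2}$, as claimed.

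\subsection{Quantile regression}

In the preceding models, the drift $ET$ shows in the average response, and this limits $k$. In quantile
regression, an error density that is higher on one side of the quantile than on the other can cancel the drift.
This works as long as the drift is small compared with the fluctuations of $T$, that is, up to $k\asymp1/\rho$.

Take $k=\lfloor c_2/\rho\rfloor$ with a small absolute constant $c_2$, and put $Z=T-ET$. By \eqref{khin},
$EZ_+=EZ_-\geq2\phi\sigma$. By \eqref{moments},
\[
|E\min\{T_\pm,1\}-EZ_\pm|\leq ET+ET^2\leq(\sqrt{c_2}+2c_1)\sigma.
\]
So for small $c_1$ and $c_2$,
\[
\theta:=\frac{E\min\{T_+,1\}}{E\min\{T_-,1\}}\in[1/2,2].
\]
Let $I_+=[n,n+1]$ and $I_-=-I_+$. Define the probability density
\[
g=\frac{\theta\gamma'}41_{[-1,0]}+\frac{\gamma'}41_{(0,1]}
+\Big(\gamma-\frac{\theta\gamma'}4\Big)1_{I_-}+\Big(1-\gamma-\frac{\gamma'}4\Big)1_{I_+}.
\]
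Its $\gamma$-quantile is zero. It is at least $\gamma'/8\geq g_0$ on $[-1,1]$ and at least $\gamma'/2$ on $I_\pm$.
For $|t|\leq ka<n$ put
\[
h(t)=\int_0^tg(y)\,dy=\frac{\gamma'}4\big(\min\{t_+,1\}-\theta\min\{t_-,1\}\big),
\]
and let $Q_t$ have density $g+h(t)(1_{I_+}-1_{I_-})$. This density is non-negative because
$|h(t)|\leq\gamma'/2$. Moreover,
\[
Q_t((-\infty,t])=\gamma+h(t)-h(t)=\gamma.
\]
So the family $(Q_t)$ belongs to the model, and $Q_0^{\otimes n}$ is regular.

We have $R_t-1=h(t)(1_{I_+}-1_{I_-})/g$. Since $|h(t)|\leq|t|$, it follows that
$E\|R_T-1\|_0^2\lesssim\sigma^2$. The choice of $\theta$ gives $Eh(T)=0$, so $ER_T=1$ exactly.
Lemma \ref{lem:second} yields $D_q(0)^q\gtrsim\lambda^q/\rho$. Using Lemmas \ref{lem:design} and
\ref{lem:second} with $\zeta/2$ in place of $\zeta$ completes the proof of Theorem \ref{thm:equi}.\qed

\section{Conclusion}

The positive eigenvalue condition was introduced to show that one estimator needs no tuning. We have shown that
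it also decides, up to logarithmic factors, whether accuracy can be certified without a sparsity assumption in
sign-constrained linear, logistic and quantile regression. We have also found the optimal $\ell_1$-diameter for a
given design in the linear model, and the optimal $\ell_q$-diameters in all three models under equicorrelation.

Several questions remain. For $q>1$, our bounds do not determine the optimal diameter for each individual design.
We have not studied the cost of computing the diameters, and $\hC_1$ has exponentially many constraints. The
models are assumed to be well specified, with a known noise level in the linear case. Finally, the lower bound
for quantile regression uses an error density that is not smooth at the quantile, and the rate may be different
under a smoothness assumption.

\end{document}
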